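# Reaching Blackwell Optimality with Two-timescale Multiplicative Weights: An Exact Cooling Condition for Regular Schedules

Claude

*Autonomous unpublished manuscript*

***Abstract*— The two-timescale algorithm SAMW-D of Abdulla and Bhatnagar solves a finite Markov decision process (MDP) for one fixed discount factor, by simulating transitions from every state-action pair. We let the discount factor $\gamma_i$ increase to 1 during a single run, and determine how fast this may be done. We assume that the critic and actor stepsizes are nonincreasing, with $\alpha_i=i^{-\sigma+o(1)}$, $\bar\beta_i=i^{-\tau+o(1)}$ and $1/2<\sigma<\tau<1$, and that $\ln(1-\gamma_i)/\ln i$ has a limit $-c$. There are three results. *a)* For each $n\ge1$, all limit points of the policy iterates are $n$-discount optimal w.p. 1 on every finite MDP if and only if $\sum_i\bar\beta_i(1-\gamma_i)^{n+1}=\infty$. The same holds for bias optimality ($n=0$) when $2c<1-\sigma$. *b)* The iterates converge w.p. 1 to a Blackwell optimal policy on every finite MDP if and only if $c=0$. *c)* When $c=0$, we find the asymptotic probability of every action up to a random constant factor. No ergodicity or communication assumption is made.**

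**Keywords:** Markov decision processes, actor-critic algorithms, multiplicative weights, Blackwell optimality, cooling schedules.

## I. Introduction

In many stochastic control problems the discount factor is not part of the model. One then wants a policy that remains good as the factor tends to 1. Blackwell [1] showed that every finite MDP has a policy that is optimal for all factors close enough to 1. Veinott [2] introduced the intermediate criteria of $n$-discount optimality. These begin with long-run average reward ($n=-1$) and bias optimality ($n=0$), and become more selective as $n$ grows.

When transitions can only be simulated, actor-critic methods [3] take the place of policy iteration. Abdulla and Bhatnagar [4] built such a method on the Simulated Annealing with Multiplicative Weights (SAMW) update of [5]. Their main theorems state that the algorithms SAMW-F and SAMW-D converge w.p. 1 to the optimum for a fixed finite horizon and a fixed discount factor, respectively. The actor coincides with the tabular natural policy gradient, for which finite-sample bounds are now known in both settings [6], [7], [8].

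Less is known without discounting. Policy-based methods for average reward are analyzed for ergodic MDPs in [9] and for unichain MDPs in [10]. Lee and Ryu [11] treat multichain MDPs, with a guarantee relative to policies that give every action positive probability. Yu and Heidt [12] give multichain algorithms based on a decomposition of the state space.

For the finer criteria, [13] proposes a policy gradient method aimed at bias optimality. The closest work is that of Boone and Tuynman [14]. For each order of optimality they plan in an estimated model and obtain a vanishing probability of error. We know of no earlier theorem on the convergence of an actor-critic recursion to Blackwell optimal policies.

We make one change to SAMW-D: iteration $i$ uses a discount factor $\gamma_i\uparrow1$. We call the result SAMW-A, for annealed discount, and call $\{\gamma_i\}$ the cooling schedule. Increasing discount factors were used in value iteration by Hordijk and Tijms [15], and recently in Q-learning [16]. One expects sufficiently slow cooling to succeed. The question is how slow it must be, given that the actor never forgets what it accumulated at earlier discount factors.

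### A. Comparison with SAMW-D

The following statements hold for monotone stepsizes and cooling schedules that have a polynomial order (Assumptions 1 and 2 below).

- SAMW-D is optimal for one discount factor. For $n\ge1$, the limit points of SAMW-A are $n$-discount optimal w.p. 1 on every finite MDP exactly when
$$\sum_i\bar\beta_i(1-\gamma_i)^{n+1}=\infty, \tag{$C_n$}$$
where $\bar\beta_i$ is the actor's stepsize. This has the form of Hajek's condition for classical simulated annealing [17]. For $n=-1,0$ we prove sufficiency under an additional bound on the cooling speed.
- SAMW-A converges w.p. 1 to a Blackwell optimal policy on every finite MDP exactly when $1/(1-\gamma_i)$ grows more slowly than every power of $i$. The single schedule $\gamma_i=1-1/\ln(i+2)$ therefore serves all MDPs.
- No rate is given in [4]. For such slow cooling we identify the asymptotics of every action probability, including at states where optimal actions tie.
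- The storage and the simulation effort per iteration are those of SAMW-D. There are no restarts and no model is estimated.

Section II gives the framework and the conditions on the schedules. Section III presents SAMW-A and proves sufficiency of $(C_n)$. Section IV treats Blackwell optimality. Section V proves necessity and collects the results in Theorem 4, and Section VI lists open questions.

## II. Framework

Consider an MDP with finite state space $S$, finite action sets $U_x$, transition probabilities $p(x,a,y)$ and rewards $K(x,a)$, scaled so that $|K|\le1$. Let $\Gamma$ be the set of feasible pairs $(x,a)$. A function on $S$ is also regarded as a function on $\Gamma$ that ignores the action. For a randomized stationary policy (RSP) $\phi$, write
$$(Pv)(x,a)=\sum_yp(x,a,y)v(y),\qquad(\phi Q)(x)=\sum_a\phi(x,a)Q(x,a).$$
Inequalities and squares are componentwise, and $\|\cdot\|$ is the maximum norm.

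Let $V^\phi_\gamma$ and $V^*_\gamma$ be the value of $\phi$ and the optimal value at discount factor $\gamma<1$. The $S\times\Gamma$ matrix
$$R(\phi,\gamma)=(1-\gamma)(I-\gamma\phi P)^{-1}\phi$$
is stochastic, and the entries of its column $(x,a)$ are at most $\phi(x,a)$. For every function $z$ on $S$,
$$R(\phi,\gamma)(\gamma Pz-z)=-(1-\gamma)z. \tag{1}$$
Define the action gaps $A_\gamma=V^*_\gamma-K-\gamma PV^*_\gamma$, so that $0\le A_\gamma\le2/(1-\gamma)$. Then (1) gives
$$(1-\gamma)(V^*_\gamma-V^\phi_\gamma)=R(\phi,\gamma)A_\gamma. \tag{2}$$

### A. Optimality criteria

An RSP $\phi$ is *Blackwell optimal* if $V^\phi_\gamma=V^*_\gamma$ for all $\gamma$ near 1. By [1], a deterministic Blackwell optimal policy exists; fix one and call it $\pi^*$. For an integer $n\ge-1$, $\phi$ is *$n$-discount optimal* if $V^*_\gamma-V^\phi_\gamma=o((1-\gamma)^n)$ as $\gamma\uparrow1$.

Near 1, $V^*_\gamma=V^{\pi^*}_\gamma$ is rational in $\gamma$. With $\epsilon=1-\gamma$, there are thus functions $g,h$ on $S$ such that
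$$V^*_\gamma=g/\epsilon+h+O(\epsilon),\qquad A_\gamma=(g-Pg)/\epsilon+(h+Pg-K-Ph)+O(\epsilon).$$
Each pair has a *level* $d\in\{-1,0,1,\dots,\infty\}$. Level $d<\infty$ means that $A_\gamma(x,a)/\epsilon^d$ has a finite positive limit. Level $\infty$ means that $A_\gamma(x,a)=0$ near 1, as is the case for the pairs used by $\pi^*$. Let $\Gamma_1$ be the set of pairs of level at least 1. Then $g\ge Pg$ on $\Gamma$, and
$$Pg=g,\qquad K+Ph=g+h\qquad\text{on }\Gamma_1. \tag{3}$$

A probability vector $\nu$ on $\Gamma$ is *stationary* if $\nu(Pz-z)=0$ for every $z$ on $S$. Call a pair *recurrent* if some stationary $\nu$ charges it, and *transient* otherwise. Let $\chi$ be the indicator of the transient pairs. We use three standard facts.

**(F1)** There is $N\ge0$ on $S$ with $N-PN\ge\chi$, and $R(\phi,\gamma)\chi\le(1-\gamma)N$. Indeed, by Farkas' lemma the first system is infeasible only if some stationary $\nu$ has $\nu\chi>0$. Adding a constant makes $N\ge0$. The second claim follows from $\chi\le N-\gamma PN$ and (1).

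**(F2)** If $(x,a)$ is recurrent and $p(x,a,y)>0$, then $g(y)=g(x)$. Indeed, $\nu(g-Pg)=0$ forces $Pg=g$ on the support of a stationary $\nu$. Then $\nu(Pg^2-g^2)=0$ forces the variance of $g(y)$ to vanish there.

**(F3)** If $\phi^k\to\phi$ and $\gamma_k\to1$, every limit point $\nu$ of rows of $R(\phi^k,\gamma_k)$ is stationary and satisfies $\nu\le\phi$. This follows from (1) and the bound on the columns.

### B. Stepsizes and cooling schedule

All schedules are deterministic. Put $\bar\beta_i=\ln\beta_i$ and $\epsilon_i=1-\gamma_i$.

*Assumption 1:* The sequences $\alpha_i\in(0,1]$ and $\bar\beta_i>0$ are nonincreasing, with $\alpha_i=i^{-\sigma+o(1)}$, $\bar\beta_i=i^{-\tau+o(1)}$ and $1/2<\sigma<\tau<1$.

*Assumption 2:* The sequence $\gamma_i\in[0,1)$ is nondecreasing and tends to 1, and $c=\lim_i\ln(1/\epsilon_i)/\ln i$ exists in $[0,\infty]$.

Assumption 1 covers all power-law stepsizes admitted in [4], though not the irregular ones.

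## III. Proposed Algorithm (SAMW-A)

**Algorithm SAMW-A**

- *Step 0 (Initialize):* Fix an integer $L\ge1$. Let $\phi^1(x,\cdot)$ be uniform, $Q^L=0$ and $i=1$.
- *Step 1 (Critic):* For $t=iL,\dots,(i+1)L-1$ and each $(x,a)\in\Gamma$, draw fresh samples $\eta\sim p(x,a,\cdot)$ and $\xi\sim\phi^i(\eta,\cdot)$, and set
$$Q^{t+1}(x,a)=(1-\alpha_i)Q^t(x,a)+\alpha_i\big(K(x,a)+\gamma_iQ^t(\eta,\xi)\big).$$
- *Step 2 (Actor):* With $Z^{i+1}(x)$ the normalizing constant, set
$$\phi^{i+1}(x,a)=\phi^i(x,a)\,\beta_{i+1}^{\,Q^{(i+1)L}(x,a)}\big/Z^{i+1}(x).$$
Increase $i$ by 1 and return to Step 1.

For constant $\gamma_i$ this is SAMW-D, with the index of $\beta$ shifted by one. By induction, $\|Q^t\|\le1/\epsilon_i$ for $t\le(i+1)L$.

### A. Convergence Analysis

We compare the log-probabilities with the accumulated action gaps:
$$\ell_i=-\ln\phi^i,\qquad G_i=\sum_{j\le i}\bar\beta_jA_{\gamma_j}.$$
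Lemma 1 eliminates the critic, leaving a perturbed equation for $\ell_i$. Lemma 2 is a deterministic stability estimate for that equation. Lemmas 3 and 4 apply it once to discard the worst actions, and then sharpen the bound on the perturbation.

Constants $C$ and $O(\cdot)$ may depend on the MDP, the schedules and the sample path. We write $f_i\preceq i^s$ if $\|f_i\|\le i^{s+o(1)}$. A sequence is *negligible* if it decays faster than every power of $i$. Define, componentwise,
$$\langle f\rangle_i=\max_{i\le j\le j'\le2i}\Big|\sum_{l=j+1}^{j'}f_l\Big|.$$
Three elementary tools are needed.

**(T1)** If $w_l\ge0$ is monotone on an interval $I$, then $|\sum_Iw_lf_l|\le\max_Iw_l\cdot\max_{I'}|\sum_{I'}f_l|$, where $I'$ ranges over subintervals of $I$. This is Abel's inequality.

**(T2)** If $\langle f\rangle_i\preceq i^s$, then $\sum_{j\le i}f_j\preceq i^{\max(s,0)}$, and the series converges if $s<0$. To see this, split the sum into dyadic intervals.

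**(T3)** If square-integrable martingale differences $M_i$ have conditional variances $\preceq i^{2s}$ w.p. 1, then $\langle M\rangle_i\preceq i^{s+1/2}$ w.p. 1. Indeed, $\sum_ii^{-s-1/2-\delta}M_i$ converges for each $\delta>0$, and (T1) applies.

Write $Q_i=Q^{iL}$ and $v_i=\ln Z^i$, with $\phi^0=\phi^1$ and $v_1=0$. The actor step reads $\ell_i-\ell_{i-1}=v_i-\bar\beta_iQ_i$. The quantity $D_i=\bar\beta_i\phi^iQ_i-v_i$ is the relative entropy of $\phi^i$ from $\phi^{i-1}$ at each state. Jensen's inequality gives $v_i\ge\bar\beta_i\phi^{i-1}Q_i$, so
$$0\le D_i\le\bar\beta_i(\phi^i-\phi^{i-1})Q_i. \tag{4}$$

Let $\mathcal F_i$ be the history before iteration $i$, and put $B_i=K+\gamma_iP\phi^iQ_i-Q_i$. The policy is fixed during Step 1, so
$$E[Q_{i+1}-Q_i\mid\mathcal F_i]=\alpha_i\sum_{m=0}^{L-1}\big(I+\alpha_i(\gamma_iP\phi^i-I)\big)^mB_i.$$
Hence $Q_{i+1}-Q_i=L\alpha_i(B_i+M_i+J_i)$, where $E[M_i\mid\mathcal F_i]=0$ and
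$$|J_i|\le C\alpha_i\big(|B_i|+\|\phi^iB_i\|\big). \tag{5}$$
Put $\rho_i=\bar\beta_i/(L\alpha_i)$. Substituting $Q_i=K+\gamma_iP\phi^iQ_i-B_i$ in the actor step gives
$$\ell_i-\ell_{i-1}=v_i-\gamma_iPv_i-\bar\beta_iK+e_i, \tag{6}$$
$$e_i=\rho_i(Q_{i+1}-Q_i)-\bar\beta_iM_i-\bar\beta_iJ_i-\gamma_iPD_i. \tag{7}$$
Only sums of the $e_i$ will matter. This averaging of errors by multiplicative updates is known from regularized value iteration [18], [19].

*Lemma 1:* Let Assumption 1 hold and let $\gamma_i\in[0,1]$ be arbitrary. If $Q^t\preceq t^s$ uniformly over sample paths, with $s\ge0$, then $\langle e\rangle_i\preceq i^{s+\sigma-\tau}$ w.p. 1.

*Proof:* We bound the four terms of (7). The increments of $Q_i$ telescope, and $\rho_i$ is a product of two monotone sequences. By (T1), the first term contributes the exponent $s+\sigma-\tau$. Since $M_i\preceq i^s$, the second contributes $s+1/2-\tau$ by (T3) and (T1). By (5), the third contributes $s+1-\sigma-\tau$. So does the fourth, by (4) and
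$$(\phi^i-\phi^{i-1})Q_i=(\phi^iQ_i-\phi^{i-1}Q_{i-1})-\phi^{i-1}(Q_i-Q_{i-1}),$$
since the first part telescopes and the second is $\preceq i^{s-\sigma}$. As $\sigma>1/2$, the first exponent is the largest. □

For the rest of this section, let Assumptions 1 and 2 hold with $c<\infty$. With $z_i=\bar\beta_iV^*_{\gamma_i}-v_i$, equation (6) becomes
$$\ell_i-\ell_{i-1}=\bar\beta_iA_{\gamma_i}+(\gamma_iPz_i-z_i)+e_i. \tag{8}$$
We call any sequences $z_i\in\mathbb R^S$, $e_i\in\mathbb R^\Gamma$ satisfying (8) a *representation*.

Next we cut time into blocks on which $\epsilon_i$ is nearly constant. Put $\lambda=1/(4|S|+2)$. Choose $m_1\ge1$ so that $\pi^*$ is optimal for $\gamma_i$ whenever $i>m_1$. Given $m_k$, set $\bar\epsilon_k=\epsilon_{m_k+1}$ and $\bar\gamma_k=1-\bar\epsilon_k$. Let $m_{k+1}$ be the largest $j\le2m_k$ with $\epsilon_j\ge(1-\lambda)\bar\epsilon_k$.

Each block either doubles $m_k$ or gives $\bar\epsilon_{k+1}<(1-\lambda)\bar\epsilon_k$. Since $c<\infty$, it follows that $k=O(1+\ln m_k)$. In particular $\sum_km_k^{-\delta}<\infty$ for all $\delta>0$.

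For a given representation, define
$$\omega_k=\max_{m_k\le i\le j\le m_{k+1}}\Big\|\sum_{l=i+1}^jz_l\Big\|,\qquad u_k=\bar\epsilon_k\omega_k,\qquad\Omega_k=\sum_{l\le k}\omega_l,$$
$$r_k=\max\Big\{\|R(\phi,\bar\gamma_k)\langle e\rangle_{m_k}\|:\ \phi=\pi^*\text{ or }\phi=\phi^j,\ m_k\le j\le m_{k+1}\Big\}.$$
Summing (8) and using (T1), we obtain
$$\Big\|\ell_i-G_i-\sum_{j\le i}e_j\Big\|\le C+2\Omega_k\qquad(i\le m_{k+1}). \tag{9}$$

The next proof uses the relative-entropy potential of [20], [21], with weights that move with the discount factor.

*Lemma 2:* For every representation and every $k$,

(a) $\sum_{l\le k}u_l\le C\big(1+\sum_{l\le k}r_l\big)$;

(b) $u_k\le2\|R(\phi^{m_k},\bar\gamma_k)(G_{m_{k+1}}-G_{m_k})\|+6r_k$.

*Proof:* Fix $k$. For $m_k\le i\le j\le m_{k+1}$ put $X_{ij}=\bar\epsilon_k\sum_{l=i+1}^jz_l$. Let $X$ be this vector for the whole block, and put $b=\lambda u_k+r_k$.

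Sum (8) over $i<l\le j$ and replace $\gamma_lPz_l$ by $\bar\gamma_kPz_l$. The differences $\gamma_l-\bar\gamma_k$ are monotone and lie in $[0,\lambda\bar\epsilon_k]$, so by (T1) this costs at most $\lambda u_k$. Now apply $R=R(\phi,\bar\gamma_k)$, where $\phi$ is any policy in the definition of $r_k$. By (1),
$$\|X_{ij}-R(G_j-G_i)+R(\ell_j-\ell_i)\|\le b. \tag{10}$$

First take $\phi=\phi^j$. Nonnegativity of relative entropy gives $\phi^j(\ell_j-\ell_i)\le0$. Also $G_j\ge G_i$. Hence $X_{ij}\ge-b$ for every subinterval. Splitting the block into three subintervals then gives $X_{ij}\le X+2b$. Therefore
$$u_k\le\max_xX(x)+2b\le\sum_xX(x)+(|S|+1)b. \tag{11}$$

Next take $\phi=\phi^{m_k}$ and the whole block. Now $\phi^{m_k}(\ell_{m_{k+1}}-\ell_{m_k})\ge0$, so $X\le R(G_{m_{k+1}}-G_{m_k})+b$. Since $3\lambda\le1/2$, the first inequality in (11) gives (b).

Finally take $\phi=\pi^*$, for which the $G$ term in (10) vanishes. Let $w(\gamma)$ be the sum of the rows of $R(\pi^*,\gamma)$. Since $(2|S|+1)\lambda=1/2$, (10) and (11) give
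$$u_k/2\le w(\bar\gamma_k)(\ell_{m_k}-\ell_{m_{k+1}})+(2|S|+1)r_k. \tag{12}$$
Each entry of $w$ is either identically zero, or rational, positive and bounded on $[0,1)$. In the second case it equals $(1-\gamma)^df(\gamma)$, with $d\ge0$ and $f$ smooth and positive on $[0,1]$. So $e^{-C_0\gamma}w(\gamma)$ is nonincreasing for some $C_0\ge0$.

Multiply (12) by $e^{-C_0\bar\gamma_k}$ and sum over the blocks. Because $\ell_i\ge0$, the terms containing $\ell$ add up to at most $w(\bar\gamma_1)\ell_{m_1}$. This proves (a). □

If $c<\tau-\sigma$, Lemma 1 with $s=c$ already makes $r_k$ summable. For faster cooling we must remove the large part of the critic. Define deterministic numbers $\kappa^t$ by $\kappa^L=0$ and, during iteration $i$,
$$\kappa^{t+1}=(1-\alpha_i)\kappa^t+\alpha_i(1+\gamma_i\kappa^t).$$
Then $0\le\kappa^t\le1/\epsilon_i$. Put $\tilde Q^t=Q^t-\kappa^tg$, $\kappa_i=\kappa^{iL}$ and $\tilde Q_i=\tilde Q^{iL}$.

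*Lemma 3:* Suppose $\tau-\sigma\le c$ and $2c<1-\sigma$. Then w.p. 1, $\ell_i/G_i\to1$ and $\phi^i$ is negligible outside $\Gamma_1$, and $\tilde Q^t$ is bounded on $\Gamma_1$.

*Proof:* Lemma 1 gives $r_k\preceq m_k^{c+\sigma-\tau}$, with a nonnegative exponent. By Lemma 2(a),
$$\Omega_k\le\bar\epsilon_k^{-1}\sum_{l\le k}u_l\preceq m_k^{2c+\sigma-\tau}.$$
By (9) and (T2), $\ell_i-G_i\preceq i^{2c+\sigma-\tau}$. Outside $\Gamma_1$ we have $G_i\ge i^{1-\tau-o(1)}$, which is of larger order. This proves the claims outside $\Gamma_1$. By the conditional Borel–Cantelli lemma, all sampled pairs $(\eta,\xi)$ eventually lie in $\Gamma_1$.

For boundedness we subtract filtered noise, as in the analysis of Q-learning in [22]. Work on $\Gamma_1$, and let $\alpha,\gamma,\epsilon$ denote the values in force at step $t$. By (3), $Y^t=\tilde Q^t-h$ satisfies
$$Y^{t+1}=(1-\alpha)Y^t+\alpha\big(\gamma Y^t(\eta,\xi)+\zeta^t-\epsilon h(\eta)\big),$$
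where $\zeta^t=\gamma\kappa^t(g(\eta)-g)+h(\eta)-Ph$. Define $W^L=0$ and
$$W^{t+1}=(1-\alpha)W^t+\alpha\big(\zeta^t+N(\eta)-PN\big).$$
The terms driving $W$ are martingale differences. They are bounded by a deterministic constant at recurrent pairs, by (F2), and by a constant times $1/\epsilon$ at transient pairs.

The weights of these terms in $W^t$ are deterministic and sum to at most 1. The largest weight is $\preceq t^{-\sigma}$, because terms before $t/2$ have been damped by $\exp(-t^{1-\sigma+o(1)})$. The Azuma–Hoeffding inequality and the Borel–Cantelli lemma give $W^t\preceq t^{-\sigma/2}$ at recurrent pairs and $W^t\preceq t^{c-\sigma/2}$ at transient pairs. Since $c<(1-\sigma)/2<\sigma/2$, eventually $|W^t|\le\chi+\epsilon$.

Take a time $t_0$ after which this bound holds and all samples lie in $\Gamma_1$. Choose $C_1\ge\|h\|+1$ so large that $F^t=Y^t-W^t-N-C_1$ satisfies $F^t\le-(\chi+\epsilon)$ at $t=t_0$. Whenever this inequality holds, $Y^t\le N+C_1$ on $\Gamma_1$. Then (F1) gives
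$$F^{t+1}\le(1-\alpha)F^t+\alpha\big(PN-N-\epsilon C_1+\epsilon\|h\|\big)\le-(\chi+\epsilon).$$
Since $\epsilon$ is nonincreasing, the inequality persists. So $Y^t$ is bounded above, and the same argument applies to $-Y^t$. □

*Lemma 4:* Suppose $2c<1-\sigma$. Let $\Gamma'=\Gamma$ if $c<\tau-\sigma$, and $\Gamma'=\Gamma_1$ otherwise. There is $\delta>0$ such that, w.p. 1, some representation satisfies:

(a) $\langle e\rangle_i\preceq i^{-2\delta}$ at the recurrent pairs of $\Gamma'$, and $\langle e\rangle_i\preceq i^{c-2\delta}$ at its transient pairs;

(b) $r_k=O(m_k^{-\delta})$ and $\sum_ku_k<\infty$.

*Proof:* If $c<\tau-\sigma$, Lemma 1 gives (a) with $2\delta=\tau-\sigma-c$.

Otherwise put $2\delta=\tau-\sigma$ and $s_i=\rho_i(\kappa_{i+1}-\kappa_i)/\epsilon_i$. Replace $z_i$ by $z_i-s_ig$, and $e_i$ by $e_i+s_i(\gamma_iPg-g)$. This preserves (8), and the new $e_i$ grows at most polynomially. On $\Gamma_1$, by (3), the only effect is to replace the first term of (7) by $\rho_i(\tilde Q_{i+1}-\tilde Q_i)$.

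By Lemma 3, $\phi^i\tilde Q_i^2$ and $\phi^{i-1}\tilde Q_i^2$ are bounded. We now estimate the four terms again on $\Gamma_1$.

- The first contributes the exponent $\sigma-\tau$, since $\tilde Q_i$ is bounded there.
- On $\Gamma_1$, $B_i=K-\epsilon_i\kappa_ig+\gamma_iP\phi^i\tilde Q_i-\tilde Q_i$ is bounded. Hence $\phi^iB_i$ is bounded too. By (5), the $J$ term contributes $1-\sigma-\tau$.
- The right side of (4) equals $\bar\beta_i^2\int_0^1\mathrm{Var}_{\psi_u}(Q_i)\,du$, where $\psi_u\propto\phi^{i-1}e^{u\bar\beta_iQ_i}$ at each state. Since $\bar\beta_i\|Q_i\|\to0$, we have $\psi_u\le C\phi^{i-1}$. So $D_i\le C\bar\beta_i^2\phi^{i-1}\tilde Q_i^2$, and the $D$ term contributes $1-2\tau$.
- At a recurrent pair, (F2) gives $(\tilde Q^{t+1}-\tilde Q^t)/\alpha_i=K-g+\gamma_i\tilde Q^t(\eta,\xi)-\tilde Q^t$. Within iteration $i$, $\|\tilde Q^t-\tilde Q_i\|$ is at most a deterministic multiple of $\alpha_i/\epsilon_i$, which tends to 0. Thus $E[M_i^2\mid\mathcal F_i]\le C(1+\tilde Q_i^2+\|\phi^i\tilde Q_i^2\|)$, which is bounded. So the $M$ term contributes $1/2-\tau$ at recurrent pairs. At transient pairs it contributes $c+1/2-\tau$, as before.

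This proves (a). For (b), let $\phi$ be any policy in the definition of $r_k$. By (F1), each row of $R(\phi,\bar\gamma_k)$ gives mass $O(\bar\epsilon_k)$ to transient pairs. By Lemma 3, it gives negligible mass to pairs outside $\Gamma'$. Hence $r_k\preceq m_k^{-2\delta}$, and Lemma 2(a) finishes the proof. □

*Theorem 1:* Let Assumptions 1 and 2 hold with $2c<1-\sigma$, and let $(C_n)$ hold for an integer $n\ge-1$. Then on every finite MDP, w.p. 1:

(i) $\phi^i(x,a)=\exp\big(-(1+o(1))G_i(x,a)\big)$ for each pair of level at most $n$, and these probabilities are negligible;

(ii) every limit point of $\{\phi^i\}$ is $n$-discount optimal;

(iii) $V^*_{\gamma_i}-V^{\phi^i}_{\gamma_i}=o(\epsilon_i^n)$.

*Proof:* Use the representation of Lemma 4.

*Step 1: stationary vectors.* Let $\phi$ be a limit point, and let $\nu\le\phi$ be stationary. By Lemma 3, $\nu$ charges only recurrent pairs of $\Gamma'$. So $\sum_j\nu e_j$ converges. Also $\nu(\gamma_jPz_j-z_j)=-\epsilon_j\nu z_j$, and by (T1) the sums of these terms within block $k$ are at most $u_k$ in absolute value. Since $\sum_ku_k<\infty$, (8) shows that $\nu(\ell_i-G_i)$ is bounded.

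Along a subsequence converging to $\phi$, $\nu\ell_i$ is bounded, and hence so is $\nu G_i$. But $(C_n)$ gives $G_i\to\infty$ at every pair of level at most $n+1$. So $\nu$ charges no such pair. By (F3) and compactness,
$$\text{the mass of }R(\phi^i,\gamma)\text{ on pairs of level}\le n+1\text{ tends to }0\text{ as }i\to\infty,\ \gamma\to1. \tag{13}$$
The same holds for $R(\phi,\gamma)$ as $\gamma\to1$, for each limit point $\phi$.

*Step 2: pairs of level at most $n$.* Put $\Lambda_i=\sum_{j\le i}\bar\beta_j\epsilon_j^n$ and $s=1-\tau-nc$. Condition $(C_n)$ forces $(n+1)c\le1-\tau$. Hence $s\ge c$ and $s>0$. Also $\Lambda_i\ge i^{s-o(1)}$.

At pairs of level at most $n$, eventually $G_i\ge\Lambda_i/C$. On $\Gamma'$, Lemma 4(a) and (T2) give $\sum_{j\le i}e_j=o(\Lambda_i)$. Pairs outside $\Gamma'$ are covered by Lemma 3. So by (9), claim (i) follows once we show
$$\Omega_k=o(\Lambda_{m_k}). \tag{14}$$
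If $s>c$, this is immediate from $\Omega_k\le\bar\epsilon_k^{-1}\sum_lu_l\preceq m_k^c$.

*Step 3: the critical case $s=c$.* Here $n\ge0$ and $c>0$. Write $\Delta_k=\Lambda_{m_{k+1}}-\Lambda_{m_k}$. By (9), there is $\theta>0$ with the following property. For all large $k$, the inequality
$$\Omega_{k-1}\le\theta\Lambda_{m_k} \tag{15}$$
implies $\ell_{m_k}\ge\theta\Lambda_{m_k}$ at all pairs of $\Gamma'$ of level at most $n$.

Suppose (15) holds, and split the first term in Lemma 2(b) by level.

- Levels at most $n$ contribute a negligible amount, since $G_i$ grows only polynomially.
- Level $n+1$ contributes $o(\bar\epsilon_k\Delta_k)$, by (13).
- Higher levels contribute $O(\bar\epsilon_k^2\Delta_k)$.

So there is a fixed positive sequence $t_k\to0$ such that, for all large $k$, (15) implies
$$\omega_k\le b_k:=t_k\Delta_k+Cm_k^{-\delta}/\bar\epsilon_k.$$
Since $\max(c-\delta,0)<s$, we have $\sum_{l<k}b_l=o(\Lambda_{m_k})$.

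We claim that $\liminf_k\Omega_{k-1}/\Lambda_{m_k}=0$. Otherwise, for some $\theta'>0$, the partial sums of $\omega_k-\theta'\Delta_k$ would be bounded below. Summation by parts against the nonincreasing sequence $\bar\epsilon_k$ would give
$$\sum_ku_k\ge\theta'\sum_k\bar\epsilon_k\Delta_k-C\ge\theta'\sum_{j>m_1}\bar\beta_j\epsilon_j^{n+1}-C=\infty,$$
contradicting Lemma 4(b).

We can therefore choose a large $k_0$ such that $\Omega_{k_0-1}\le\theta\Lambda_{m_{k_0}}/2$, and $\sum_{l<k}b_l\le\theta\Lambda_{m_k}/2$ for all $k\ge k_0$. By induction, (15) and $\omega_k\le b_k$ hold for all $k\ge k_0$. Thus $\Omega_k=o(\Lambda_{m_{k+1}})$. The terms of $\Lambda$ are nonincreasing, so $\Lambda_{m_{k+1}}\le2\Lambda_{m_k}$. This proves (14), and hence (i).

*Step 4: values.* By (i), a limit point $\phi$ uses no pair of level at most $n$. By Step 1, $R(\phi,\gamma)$ gives mass $o(1)$ to level $n+1$. Hence $R(\phi,\gamma)A_\gamma=o((1-\gamma)^{n+1})$, and (2) gives (ii). In the same way, (i) and (13) give $R(\phi^i,\gamma_i)A_{\gamma_i}=o(\epsilon_i^{n+1})$, which is (iii). □

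The iterates give every action positive probability, so in a multichain MDP they need not themselves be average-reward optimal. This is why (ii) concerns limit points.

## IV. Blackwell Optimality

When $c=0$, condition $(C_n)$ holds for every $n$, and the whole sequence of policies converges.

*Theorem 2:* Let Assumptions 1 and 2 hold with $c=0$. On every finite MDP, w.p. 1, there are random numbers $C(x,a)\in(0,\infty)$ such that
$$\phi^i(x,a)=\big(C(x,a)+o(1)\big)\exp\Big(-\sum_{j\le i}\bar\beta_jA_{\gamma_j}(x,a)\Big)\qquad\text{for all }(x,a)\in\Gamma. \tag{16}$$
Consequently $\phi^i$ converges to a Blackwell optimal RSP whose support is exactly the set of pairs of level $\infty$. For all large $i$, choosing a most probable action in each state gives a Blackwell optimal policy.

*Proof:* Use the original representation. Lemma 1 gives $\langle e\rangle_i\preceq i^{\sigma-\tau}$, so $\sum_ie_i$ converges and $r_k\preceq m_k^{\sigma-\tau}$. By Lemma 2(a), $\Omega_k\le C/\bar\epsilon_k$. So (9) gives $\|\ell_i-G_i\|\le i^{o(1)}$.

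At a pair of finite level, $G_i=i^{1-\tau+o(1)}$, and hence $\phi^i$ is negligible. At a pair of level $\infty$, $G_i$ is eventually constant. Lemma 2(b) now gives $u_k\preceq m_k^{\sigma-\tau}$. Since $c=0$, the same bound holds for $\omega_k$, so $\sum_k\omega_k<\infty$.

By (8) and (T1), $\ell_i-G_i$ converges, which is (16). The remaining claims follow because, by (2), any policy that uses only pairs of level $\infty$ is Blackwell optimal. □

Under Assumption 1, the rate (16) also holds in the two settings of [4]. For SAMW-D with a fixed factor $\gamma$, take $\pi^*$ optimal for $\gamma$ and read "finite level" as $A_\gamma(x,a)>0$. The proofs of Lemma 2 and (16) are then unchanged.

For SAMW-F, regard stage-state pairs as states, add a final absorbing state with zero reward, and set $\gamma_i\equiv1$. The critic is bounded, so $\sum_ie_i$ converges by Lemma 1. Let $V^*$ and $A$ be the finite-horizon optimal values and gaps. Put $H_i=\sum_{j\le i}\bar\beta_j$ and $Y_i=\sum_{j\le i}v_j-H_iV^*$.

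By (6), $\ell_i-H_iA-Y_i+PY_i$ converges. At the absorbing state $Y_i=0$. If $Y_i$ converges at the stage after $x$, then $\sum_ae^{-\ell_i(x,a)}=1$ and $\min_aA(x,a)=0$ force $Y_i(x)$ to converge. By backward induction, $\ell_i-H_iA$ converges.

## V. Necessity of the Cooling Condition

The converse needs no regularity of the cooling schedule beyond monotonicity.

*Theorem 3:* For each $n\ge0$ there is an MDP with $n+2$ states that has the following property. Let Assumption 1 hold, and let $\gamma_i\in[0,1]$ be any nondecreasing sequence for which $(C_n)$ fails. Then w.p. 1 no limit point of $\{\phi^i\}$ is $n$-discount optimal.

*Proof:* The states are $0,1,\dots,n+1$. In state $k$, the action *go* leads to $k+1$ modulo $n+2$ and earns
$$K_k=(-1)^{k+1}2^{-n-1}\binom{n+1}{k}.$$
State 0 has a second action, *stay*, which returns to 0 and earns nothing. One tour from state 0 earns $\sum_k\gamma^kK_k=-(\epsilon/2)^{n+1}$, where $\epsilon=1-\gamma$. So $V^*_\gamma(0)=0$. An RSP that chooses *go* at 0 with probability $q>0$ has
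$$V^\phi_\gamma(0)=\frac{-q(\epsilon/2)^{n+1}}{1-(1-q)\gamma-q\gamma^{n+2}}\le-\frac{q\,2^{-n-1}}{n+2}\,\epsilon^n,$$
and is not $n$-discount optimal. It remains to show that $q_i=\phi^i(0,go)$ stays away from 0.

The rewards $K_k$ sum to zero. So with $f(k)=\sum_{j\ge k}K_j$, every transition from $x$ to $y$ earns $f(x)-f(y)$, and $\|f\|\le1$. The critic's target minus $f(x)$ equals
$$\gamma_i\big(Q^t(y,\xi)-f(y)\big)-\epsilon_if(y).$$
By induction $\|Q^t-f\|\le1$. Lemma 1 with $s=0$ shows that $\sum_ie_i$ converges w.p. 1.

Multiply (6) at $(k,go)$ by $\gamma_i^k$ and add over $k$, noting that $\ell_i=0$ at the states $k\ge1$. Then subtract $w_i=\sum_{k=0}^{n+1}\gamma_i^k$ times (6) at $(0,stay)$. All terms in $v_i$ cancel, leaving
$$(\ell_i-\ell_{i-1})(0,go)=w_i(\ell_i-\ell_{i-1})(0,stay)+\bar\beta_i(\epsilon_i/2)^{n+1}+\tilde e_i.$$
Here $\tilde e_i$ is a combination of entries of $e_i$ with bounded monotone coefficients. So $\sum_i\tilde e_i$ converges by Abel's test.

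Now sum over $i$. The sequence $w_i$ is nondecreasing and at most $n+2$, and $\ell_i\ge0$. Since $(C_n)$ fails, summation by parts gives
$$\ell_i(0,go)\le(n+2)\,\ell_i(0,stay)+C.$$
That is, $q_i\ge e^{-C}(1-q_i)^{n+2}$. Hence $\inf_iq_i>0$. □

*Theorem 4:* Let Assumptions 1 and 2 hold.

(a) For each $n\ge1$, all limit points of SAMW-A are $n$-discount optimal w.p. 1 on every finite MDP if and only if $(C_n)$ holds.

(b) The same equivalence holds for $n=0$ if $2c<1-\sigma$, and for every $c$ if $2\tau>1+\sigma$.

(c) SAMW-A converges w.p. 1 to a Blackwell optimal policy on every finite MDP if and only if $c=0$.

*Proof:* Theorem 3 gives necessity in (a) and (b). Conversely, $(C_n)$ implies $(n+1)c\le1-\tau$. For $n\ge1$ this yields $2c\le1-\tau<1-\sigma$. For $n=0$ and $2\tau>1+\sigma$ it yields $2c\le2-2\tau<1-\sigma$. In each case Theorem 1 applies.

In (c), sufficiency is Theorem 2. If $c>0$, then $(C_n)$ fails for large $n$. A Blackwell optimal policy is $n$-discount optimal, so Theorem 3 gives necessity. □

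For example, take the stepsizes $\alpha_i=i^{-0.55}$ and $\beta_i=1+i^{-0.6}$ used in the experiments of [4], and let $\gamma_i=1-i^{-c}$ with $c>0$. For $n\ge1$, $n$-discount optimality of the limit points is guaranteed exactly when $c\le0.4/(n+1)$, the endpoint included.

## VI. Future Directions

For $n=-1$ and $n=0$ we have not determined when $(C_n)$ suffices if $2c\ge1-\sigma$. For $c>0$ we describe all limit points, but do not know whether the policy sequence always converges. The results are asymptotic and use simulated transitions from every pair in each iteration. Finite-time bounds, and a version that updates pairs asynchronously, remain to be developed.
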